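\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\DeclareMathOperator{\sign}{sign}

\title{A sharp Sard theorem for the Slater condition\\
in Lebesgue spaces with pointwise bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study programs in $L^p((0,1)^d)$ with pointwise bounds and finitely many smooth constraints which depend on $n$ integrals of the unknown. We ask at how many levels of the nonlinear constraints the linearized Slater condition can fail. If the bounds and the kernels of the integrals are of class $C^s$, these singular levels form a set of Hausdorff dimension at most $(n-1)/\max\{2,1+s/d\}$, and this exponent is optimal. Almost every level is regular if $n\le3$ or $s>d(n-2)$. If $n\ge4$ and $s<d(n-2)$, a single quadratic constraint can have an interval of singular levels, and at each of them Lagrange multipliers fail to exist for a suitable objective.
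\end{abstract}

\noindent\textbf{MSC:} 49K27, 90C31, 58K05, 03C64

\section{Introduction}

For a level $t\in\R$, we study the program
\begin{equation}\label{eq:P}
\begin{aligned}
\text{Minimize}\quad & f(x)\\
\text{s.t.}\quad & x_a\le x\le x_b &&\text{a.e.\ on }\Omega=(0,1)^d,\\
& c_j\cdot Ax\le a_j &&\forall j=1,\dots,m,\\
& G_i(x):=\varphi_i(Ax)\le t &&\forall i=1,\dots,N.
\end{aligned}
\end{equation}
Here $x\in L^p(\Omega)$, the functions $\varphi_i\colon\R^n\to\R$ are smooth, and $Ax=\int_\Omega g\,x\,\mathrm d\omega$ for a vector $g$ of $n$ kernels. Linear equations are included as pairs of inequalities. We write $K$ for the box and $P$ for the set defined by the linear constraints.

A feasible point $\bar x$ satisfies the \emph{linearized Slater condition} if there is $\tilde x\in P$ with
\begin{equation}\label{eq:slater}
x_a<\tilde x<x_b\ \text{ a.e.},\qquad
G_i'(\bar x)(\tilde x-\bar x)<0\ \text{ whenever }G_i(\bar x)=t.
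\end{equation}
Wachsmuth \cite{W} proved that this condition yields Lagrange multipliers at local minimizers, although $K$ has no interior points. For linear constraints, he also showed that a point strictly between the bounds is necessary if multipliers are to exist for all objectives. Such points form the quasi relative interior of $K$ in the sense of \cite{BL}.

Condition \eqref{eq:slater} involves the unknown minimizer, so it is hard to check in advance. We call $t$ \emph{singular} if \eqref{eq:slater} fails at some feasible point, and \emph{regular} otherwise. How large can the set $\Sigma$ of singular levels be? If the linear constraints have a Slater point and the $G_i$ are convex, then only the smallest feasible level is singular. For a box in a finite-dimensional space, $\Sigma$ is a null set, since Sard's theorem can be applied on each of the finitely many faces. Our box has uncountably many faces.

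The answer depends on the smoothness of the kernels, a quantity which plays no role in \eqref{eq:slater}. For $g,x_a,x_b\in C^s$, we prove
\begin{equation}\label{eq:main}
\dimH\Sigma\le\frac{n-1}{\sigma},\qquad \sigma:=\max\Bigl\{2,\,1+\frac sd\Bigr\},
\end{equation}
see Theorem~\ref{thm:main}. Moreover, $\Sigma$ is a null set if $n\le3$ or $s>d(n-2)$. Theorem~\ref{thm:sharp} shows that $\sigma$ is optimal for all $d$ and $s$, already for one quadratic constraint, and that $\Sigma$ can contain an interval if $n\ge4$ and $s<d(n-2)$. In the remaining case $n\ge4$, $s=d(n-2)$, the dimension can be arbitrarily close to one, and we do not decide whether $\Sigma$ must be null.

Let us outline the proof of the bound involving $1+s/d$. Singular levels are stationary values of a smooth function on the zonoid $A(K)$. The support function of this set need not be differentiable, even for $C^\infty$ kernels, because the switching functions $v\cdot g$ can have very degenerate zero sets. We replace $g$ by polynomials on $M$ cubes, with an error $\varepsilon\approx M^{-s/d}$. Then we sort the stationary points into roughly $M^{n-1}$ classes. Within a class, the effect of the error varies only by $\varepsilon/M$, and the stationary values lie in a bounded number of intervals of this length.

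The generic validity of constraint qualifications in finite dimensions goes back to Spingarn and Rockafellar \cite{SR}. Bolte, Hochart and Pauwels \cite{BHP} use a common level as in \eqref{eq:P} and show that definable programs have finitely many singular levels. In infinite dimensions, Sard's theorem fails for polynomials \cite{Kupka}. Lerario, Rizzi and Tiberio \cite{LRT}, extending work of Yomdin, recover it for unconstrained maps which are approximated exponentially well by polynomials in finitely many variables. In \eqref{eq:P}, the constraint functions have finite rank and the whole difficulty comes from the box. The exponent $2$ in \eqref{eq:main} uses only convexity and follows a familiar argument, cf.\ \cite{Fu}. Our contribution is the exponent $1+s/d$ together with the matching examples. The proof builds on Yomdin's method of near-critical values \cite{Yomdin,YC}, and the examples use ideas of Whitney \cite{Whitney} and Grinberg \cite{Grinberg}.

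\section{Preliminaries}

For $s=\nu+\theta$ with an integer $\nu\ge0$ and $\theta\in(0,1]$, let $C^s$ be the H\"older space $C^{\nu,\theta}(\bar\Omega)$. For $s=0$, the symbol $C^s$ stands for $L^\infty(\Omega)$.

\begin{assumption}[Standing assumption]
We fix $p\in(1,\infty)$, $s\ge0$ and $n=r+1\ge2$. The functions $x_a,x_b,g_0,\dots,g_r$ belong to $C^s$, and $\varphi_i\in C^\infty(\R^n)$. There is a Slater point, i.e., some $\hat x\in P$ with $x_a<\hat x<x_b$ a.e.
\end{assumption}

We split vectors of $\R^n$ as $z=(z_0,z^*)$ with $z^*\in\R^r$, and likewise $g=(g_0,g^*)$. The letter $C$ denotes constants which may change from line to line. We will use that the critical values of a real $C^\infty$ function on a Euclidean space have Hausdorff dimension zero \cite[3.4.3]{Federer}.

\subsection{Singular levels and stationary points}

The normal cone $\NN_K(x)$ consists of all $\zeta\in L^{p'}(\Omega)$ such that $x=x_b$ a.e.\ on $\{\zeta>0\}$ and $x=x_a$ a.e.\ on $\{\zeta<0\}$. The cone $\NN_P(x)$ is generated by the active linear constraints.

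\begin{theorem}[{\cite[Sections 3 and 4]{W}}]\label{thm:W}
Let $P'\subset L^p(\Omega)$ be given by finitely many continuous linear constraints and let $x\in K\cap P'$. If $P'$ contains a point which lies strictly between the bounds a.e., then $\NN_{K\cap P'}(x)=\NN_K(x)+\NN_{P'}(x)$. Otherwise, $\NN_K(x)+\NN_{P'}(x)$ is not closed.
\end{theorem}

\begin{definition}
Let $L\in C^\infty(\R^n\times\R^l)$. A point $y=(z,y')$ is \emph{stationary} for $L$ if $\nabla_{y'}L(y)=0$ and there is $x\in K$ with
\[
z=Ax,\qquad -\nabla_zL(y)\cdot g\in\NN_K(x).
\]
In this case, $L(y)$ is a \emph{stationary value}.
\end{definition}

For $I\subset\{1,\dots,N\}$ and $J\subset\{1,\dots,m\}$, we set
\[
L_{I,J}(z,t,\gamma,\alpha):=t+\sum_{i\in I}\gamma_i(\varphi_i(z)-t)+\sum_{j\in J}\alpha_j(c_j\cdot z-a_j).
\]

\begin{lemma}\label{lem:stationary}
Suppose that \eqref{eq:slater} fails at a feasible point $\bar x$. Let $z=A\bar x$, and let $I$ and $J$ be the active sets of the nonlinear and the linear constraints. Then $I\ne\emptyset$, and there are $\gamma_i\ge0$ with $\sum_{i\in I}\gamma_i=1$ and
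\begin{equation}\label{eq:VI}
\sum_{i\in I}\gamma_i\nabla\varphi_i(z)\cdot(z'-z)\ge0\qquad\forall z'\in A(K\cap P).
\end{equation}
Moreover, $t$ is a stationary value of $L_{I,J}$.
\end{lemma}

\begin{proof}
If $I$ were empty, $\hat x$ would satisfy \eqref{eq:slater}. No $x\in K\cap P$ satisfies $G_i'(\bar x)(x-\bar x)<0$ for all $i\in I$, since otherwise $(1-\varepsilon)x+\varepsilon\hat x$ would satisfy \eqref{eq:slater} for small $\varepsilon>0$. Separation in $\R^I$ gives \eqref{eq:VI}. By Theorem~\ref{thm:W}, there are $\alpha_j\ge0$, $j\in J$, such that
\[
-\Bigl(\sum_{i\in I}\gamma_i\nabla\varphi_i(z)+\sum_{j\in J}\alpha_jc_j\Bigr)\cdot g\in\NN_K(\bar x).
\]
Thus, $(z,t,\gamma,\alpha)$ is stationary for $L_{I,J}$, with value $t$.
\end{proof}

\subsection{Definable families}

The word \emph{definable} refers to the o-minimal structure $\R_{\mathrm{an},\exp}$ of \cite{DM}, which contains the semialgebraic sets. A family of sets or functions is definable if it depends definably on finitely many real parameters. A family of functions is \emph{bounded} if its members have a common bound. The data of \eqref{eq:P} are not assumed to be definable. We need the following facts, in which all constants depend only on the family.

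\begin{itemize}
\item[(D1)] Definable families of nonempty sets admit definable selections. Definable functions are differentiable almost everywhere, with definable derivatives. In a definable family of subsets of $\R$, the number of connected components is bounded. For a definable family of functions of one variable and a given $k$, there is a bounded number of break points, depending definably on the parameters, between which the function is $C^k$, and the function and the moduli of its first $k$ derivatives are monotone. See \cite[Chapters 3, 6 and 7]{Dries}.
\item[(D2)] Any $H\ge1$ members of a definable family of subsets of $\R^r$ generate a partition of $\R^r$ into at most $CH^r$ nonempty sets. See \cite[Theorem 2.1]{Basu} for closed families and \cite{ADHMS} for the general case.
\item[(D3)] The function $\pi\mapsto\int_{[0,1]^d}|\pi|$ is definable on each space of polynomials of bounded degree. Indeed, it is the volume of a semialgebraic family of bounded sets, and such volumes are definable by \cite{CLR}.
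\end{itemize}

For a definable family of functions $F\colon S\to\R$ with $S\subset[-1,1]^r$, integration along the coordinate lines and (D1) give
\begin{equation}\label{eq:variation}
\int_S|\nabla F|\le C\sup_S|F|.
\end{equation}
For $r=1$, the sets $S$ may be unbounded.

\section{Bounded kernels}

We start with the part of \eqref{eq:main} which does not require any smoothness of the kernels.

\begin{lemma}\label{lem:rough}
We have $\dimH\Sigma\le(n-1)/2$. If $n\le3$, then $\Sigma$ is a null set.
\end{lemma}

\begin{proof}
The set $Z:=A(K\cap P)$ is bounded and convex. Let $E\subset Z$ consist of the points $z$ from Lemma~\ref{lem:stationary}, for all singular levels. Then $\Sigma=\Phi(E)$ with $\Phi:=\max_i\varphi_i$. For $z,z'\in E$, Taylor's formula and \eqref{eq:VI} give
\[
\Phi(z')\ge\sum_{i\in I}\gamma_i\varphi_i(z')\ge\Phi(z)-C|z-z'|^2.
\]
By symmetry, $|\Phi(z)-\Phi(z')|\le C|z-z'|^2$ on $E$.

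If $z\in E$ is an interior point of $Z$, then \eqref{eq:VI} shows that $\Phi(z)$ is a critical value of $L_{I,\emptyset}$. These values have dimension zero. The boundary of $Z$ is covered by finitely many Lipschitz images of bounded subsets of $\R^r$. It remains to consider sets $\psi(B)$, where $B\subset\R^r$ is bounded and $|\psi(u)-\psi(u')|\le C|u-u'|^2$ on $B$. Such a set has dimension at most $r/2$.

Now let $r=2$. By Whitney's extension theorem \cite[Chapter VI]{Stein}, $\psi$ extends to a $C^{1,1}$ function on $\R^2$ whose gradient vanishes on $B$. The critical values of a $C^{1,1}$ function on $\R^2$ form a null set by \cite{Bates}.
\end{proof}

\section{Smooth kernels}

We need three lemmas. The first one approximates a definable function by a short list of polynomials. It is in the spirit of the smooth parametrizations of Yomdin and Gromov, cf.\ \cite{YC}. It involves no change of variables, so that we can add the approximations of many different functions.

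\begin{lemma}\label{lem:lists}
Fix $\kappa>0$ and a bounded definable family of maps $F\colon[-1,1]^r\to\R^l$. There are $C$ and $D$ with the following property. For each $F$ in the family and each $\tau\in(0,1]$, there is a list of at most $C\tau^{-\kappa}$ polynomial maps of degree at most $D$ such that, for every $u$ outside a set of measure at most $\tau$, the map $F$ is differentiable at $u$ and
\begin{equation}\label{eq:approx}
|F(u)-T(u)|+|F'(u)-T'(u)|\le\tau
\end{equation}
holds for some $T$ in the list.
\end{lemma}

\begin{proof}
It suffices to obtain $C\tau$ in place of $\tau$ for the error and the measure. By taking products of lists, we may assume $l=1$.

We first omit the derivative in \eqref{eq:approx} and use induction on $r$. The case $r=0$ is trivial. Fix an integer $k\ge\max\{2,4/\kappa\}$ and write $u=(u',v)$ with $v\in[-1,1]$. Let $\theta_i(u')$ be the break points of $F(u',\cdot)$ from (D1), including $\pm1$, and let $\delta(u',v)$ be the distance of $v$ to these points. Then
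\begin{equation}\label{eq:cauchy}
|\partial_v^jF(u',v)|\le C\,\delta(u',v)^{-j},\qquad j=0,\dots,k.
\end{equation}
To see this for $j\ge1$, take a $j$th finite difference with step $\delta/(2j)$ on the side of $v$ on which $|\partial_v^jF|$ is larger. The difference is bounded, and the mean value theorem gives \eqref{eq:cauchy}.

We discard the set $\{\delta<\tau\}$, which has measure at most $C\tau$. Let $\mathcal Y$ be the set of all numbers $\pm\tau(1+\tau^{1/k})^j$, $j=0,1,\dots$, in $[-2,2]$. It has at most $C\tau^{-2/k}$ elements. For a remaining point $(u',v)$ with nearest break point $\theta_i(u')$, there is $y\in\mathcal Y$ such that
\[
w:=\frac{v-\theta_i(u')-y}{y}\in[0,\tau^{1/k}].
\]
We have $\delta\ge|y|$ between $\theta_i(u')+y$ and $v$. Hence, \eqref{eq:cauchy} yields
\begin{equation}\label{eq:taylor}
F(u',v)=\sum_{j<k}b_j(u')\,w^j+O(\tau),\qquad
b_j(u'):=\frac{y^j}{j!}\,\partial_v^jF(u',\theta_i(u')+y).
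\end{equation}
We set $b_j(u'):=0$ if $\theta_i(u')+y$ lies outside $[-1,1]$ or has distance less than $|y|$ from a break point. Then $(\theta_i,b_0,\dots,b_{k-1})$ belongs to a bounded definable family of maps of $u'$, with $y$ as an additional parameter.

For each pair $(i,y)$, we apply the induction hypothesis to this map with accuracy $\tau^2$ and exponent $1/k$. Inserting the resulting polynomials changes $w$ by at most $\tau$, and the sum in \eqref{eq:taylor} by $O(\tau)$. In total, we obtain at most $C\tau^{-4/k}\le C\tau^{-\kappa}$ polynomials of bounded degree. The discarded sets have measure at most $C\tau+C\tau^{2-2/k}\le C\tau$. This finishes the induction.

To include the derivative, assume $\kappa\le1$ and apply the first part with accuracy $\tau^3$ and exponent $\kappa/3$. For each $T$ in the list, \eqref{eq:variation} shows that $|F'-T'|\le\tau$ holds on $\{|F-T|\le\tau^3\}$ outside a set of measure $C\tau^2$. The list has at most $C/\tau$ members, and the claim follows.
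\end{proof}

The second lemma is a variant of Yomdin's estimate for near-critical values \cite{Yomdin}. The size of a gradient is measured by polynomials which are small on the set under consideration. Therefore, the shape of this set does not matter.

\begin{lemma}\label{lem:critical}
Let $V$ be the space of polynomials of degree at most $D$ on $\R^l$. Let $E\subset\R^l$ be finite, $T\in V$ and $\eta>0$. Suppose that for each $w\in E$ there is $R_w\in V$ with
\[
\nabla T(w)=\nabla R_w(w),\qquad |R_w|\le\eta\ \text{ on }E.
\]
Then $T(E)$ is covered by $C$ intervals of length $\eta$, where $C$ depends only on $l$ and $D$.
\end{lemma}

\begin{proof}
Let $V_0\subset V$ be the subspace of polynomials vanishing on $E$, and let $\pi_1,\dots,\pi_k$ be a basis of a complement. Choose $w_1,\dots,w_k\in E$ which maximize $|\det(\pi_i(w_j))|$. By Cramer's rule, the associated Lagrange polynomials $\ell_j\in V$ satisfy $|\ell_j|\le1$ on $E$, and $R-\sum_jR(w_j)\ell_j\in V_0$ for all $R\in V$.

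Let $S$ be the set of all common zeros $w$ of $V_0$ such that $|\ell_j(w)|\le1$ for all $j$ and
\[
\nabla T(w)=\sum_j\beta_j\nabla\ell_j(w)+\nabla R_0(w)
\quad\text{for some }\beta_j\in[-\eta,\eta],\ R_0\in V_0.
\]
Then $E\subset S$, and $S$ belongs to a semialgebraic family which depends only on $l$ and $D$. By (D1), $T(S)$ has at most $C$ components, and there is a map $\chi\colon T(S)\to S$ from a fixed definable family with $T(\chi(t))=t$. Since $R_0\circ\chi=0$ for all $R_0\in V_0$, differentiation gives
\[
1\le\eta\sum_j|(\ell_j\circ\chi)'(t)|\qquad\text{for a.e.\ }t\in T(S).
\]
By \eqref{eq:variation}, the measure of $T(S)$ is at most $C\eta$.
\end{proof}

If a switching function is replaced by a polynomial, its sign is unknown in a layer around the zeros of the polynomial. The third lemma bounds the contribution of this layer by the derivative of a bounded map. No nondegeneracy of the zeros is required.

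\begin{lemma}\label{lem:layer}
Let $V$ be the space of polynomials of degree at most $\nu$ on $\R^d$. There are an integer $l$, a definable map $\rho\colon V\to[-1,1]^l$ and a constant $C$ such that
\[
\int_{[0,1]^d\cap\{|\pi|<1\}}|\dot\pi|\le C\,\Bigl|\frac{\mathrm d}{\mathrm dt}\rho(\pi+t\dot\pi)\big|_{t=0}\Bigr|
\]
holds for all $\pi,\dot\pi\in V$ for which the derivative exists.
\end{lemma}

\begin{proof}
If $|\pi|\ge1$ on the cube, we set $\rho(\pi):=0$, and there is nothing to prove. The remaining polynomials form an open subset of $V$. For such a $\pi$, the compact set $S:=[0,1]^d\cap\{|\pi|\le1\}$ has positive measure. The weight $W:=1+|\nabla\pi|$ satisfies $\int_SW\le C$ by \eqref{eq:variation}.

Fix a basis $\pi_1,\dots,\pi_k$ of $V$. By (D1), we can select points $\omega_1,\dots,\omega_k\in S$, depending definably on $\pi$, which maximize $|\det(\pi_i(\omega_j)/W(\omega_j))|$. The maximum is positive, since no nonzero polynomial vanishes on $S$. We define
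\[
\rho(\pi):=\bigl(\omega_j,\pi(\omega_j)\bigr)_{j=1,\dots,k}.
\]
Cramer's rule gives $|\dot\pi|\le W\sum_j|\dot\pi(\omega_j)|/W(\omega_j)$ on $S$. Let $(\dot\omega_j,\dot v_j)_j$ be the derivative in the statement. The chain rule gives $\dot v_j=\dot\pi(\omega_j)+\nabla\pi(\omega_j)\cdot\dot\omega_j$, hence
\[
|\dot\pi(\omega_j)|/W(\omega_j)\le|\dot v_j|+|\dot\omega_j|.
\]
It remains to integrate over $S$.
\end{proof}

We can now prove a Sard theorem for the box.

\begin{theorem}\label{thm:sard}
Let $s>0$ and $L\in C^\infty(\R^n\times\R^l)$. The stationary values of $L$ form a set of Hausdorff dimension at most $(n-1)/(1+s/d)$.
\end{theorem}

\begin{proof}
We may assume $x_a=-1$ and $x_b=1$. Indeed, this normalization replaces $g$ by $g(x_b-x_a)/2\in C^s$ and translates $z$. Stationary points with $\nabla_zL=0$ are critical points of $L$ and contribute a set of dimension zero. We may also permute the kernels and change their signs. Since the Hausdorff dimension is countably stable, it suffices to consider the set $Y$ of values at stationary points $y=(z,y')$ which lie in a fixed ball and satisfy
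\[
-\nabla_zL(y)=\lambda\,(1,u),\qquad\lambda>0,\quad u\in U:=[-1,1]^r.
\]
Note that $\lambda$ is bounded. We set
\[
\zeta_u:=g_0+u\cdot g^*,\qquad h(u):=\int_\Omega|\zeta_u|.
\]
The function $x$ belonging to such a stationary point satisfies
\begin{equation}\label{eq:bang}
x=\sign\zeta_u\ \text{ a.e.\ on }\{\zeta_u\ne0\},\qquad\text{hence}\quad(1,u)\cdot z=h(u).
\end{equation}

\emph{Step 1: Approximation.}
Let $M$ be the $d$th power of a large integer, and split $\Omega$ into $M$ congruent cubes $Q$. Taylor expansion gives a function $\tilde g$ which is a polynomial of degree at most $\nu$ on each cube and satisfies
\[
\sum_{j=0}^r|g_j-\tilde g_j|\le\frac\varepsilon2,\qquad\varepsilon:=C_0M^{-s/d}.
\]
We put $\eta:=\varepsilon/M\le1$ and fix $\kappa>0$. From now on, constants may depend on $\kappa$, but not on $M$. Let $t_1,\dots,t_H\in Y$ have mutual distances at least $\eta$, and let $y_i,z_i,x_i,\lambda_i,u_i$ be the associated quantities. Since $Y$ is bounded, $H\le C/\eta$. We will show
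\begin{equation}\label{eq:count}
H\le CM^{r+(r+1)\kappa}.
\end{equation}
Since $\eta=C_0M^{-1-s/d}$ and $\kappa$ is arbitrary, this bounds the upper box dimension of $Y$ by $r/(1+s/d)$ and proves the theorem.

Define $\tilde\zeta_u$ and $\tilde h$ with $\tilde g$ in place of $g$, and let $e:=h-\tilde h$. Let $\pi_{Q,u}$ be the polynomial $\tilde\zeta_u|_Q$, rescaled to the unit cube. With $\rho$ from Lemma~\ref{lem:layer}, we set
\[
h_Q(u):=\int_{[0,1]^d}|\pi_{Q,u}|,\qquad\rho_Q(u):=\rho(\pi_{Q,u}/\varepsilon),\qquad F_Q:=(h_Q,\rho_Q).
\]
Then $\tilde h=M^{-1}\sum_Qh_Q$. By (D3), all $F_Q$ belong to one bounded definable family, which is independent of $M$.

We apply Lemma~\ref{lem:lists} with $\tau:=\eta^r/(2M)\le\eta$. This is a constant multiple of a fixed power of $M$. Thus, we obtain for each $Q$ a list of at most $CM^\kappa$ polynomial maps of bounded degree. The $M$ exceptional sets have total measure at most $\eta^r/2$. Consequently, we can choose interior points $\bar u_i$ of $U$ outside all of them, with $|\bar u_i-u_i|_\infty\le\eta$.

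We also expand $L$ to a sufficiently high, fixed order on a grid of mesh size $M^{-\kappa/(n+l)}$. This gives a list of at most $CM^\kappa$ polynomials of bounded degree. To each $i$ we assign a member $\hat L$ of this list with
\[
|L(y_i)-\hat L(y_i)|+|\nabla L(y_i)-\nabla\hat L(y_i)|\le C\eta.
\]

\emph{Step 2: The gradient of $\tilde h$.}
We claim that there are vectors $\beta_{i,Q}$ with $|\beta_{i,Q}|\le C\varepsilon$ and
\begin{equation}\label{eq:gradient}
z_i^*-\nabla\tilde h(\bar u_i)=\frac1M\sum_Q\rho_Q'(\bar u_i)^\top\beta_{i,Q}+O(\varepsilon).
\end{equation}
Abbreviate $\tilde\zeta:=\tilde\zeta_{\bar u_i}$. The convex function $\tilde h$ is differentiable at $\bar u_i$, so its gradient equals the subgradient $\int_\Omega\sign(\tilde\zeta)\,\tilde g^*$. For large $M$, we have $|\zeta_{u_i}-\tilde\zeta|\le\varepsilon/2+C\eta<\varepsilon$. By \eqref{eq:bang}, $x_i=\sign\tilde\zeta$ a.e.\ on $\{|\tilde\zeta|\ge\varepsilon\}$. Therefore,
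\[
z_i^*-\nabla\tilde h(\bar u_i)=\sum_Q\xi_Q+O(\varepsilon),\qquad
\xi_Q:=\int_{Q\cap\{|\tilde\zeta|<\varepsilon\}}(x_i-\sign\tilde\zeta)\,\tilde g^*.
\]
For all $v\in\R^r$, Lemma~\ref{lem:layer} yields
\[
|\xi_Q\cdot v|\le2\int_{Q\cap\{|\tilde\zeta|<\varepsilon\}}|v\cdot\tilde g^*|\le\frac{C\varepsilon}M\,|\rho_Q'(\bar u_i)v|.
\]
Hence, $\xi_Q=M^{-1}\rho_Q'(\bar u_i)^\top\beta_{i,Q}$ with $|\beta_{i,Q}|\le C\varepsilon$, and \eqref{eq:gradient} follows.

\emph{Step 3: Sorting into classes.}
We compare points of $U$ by
\[
\Delta(u,u'):=|u-u'|+\frac1M\sum_Q|\rho_Q(u)-\rho_Q(u')|+\frac{|e(u)-e(u')|}\varepsilon
\]
and use a sampling argument of Dudley \cite{Dudley}. Let $\psi\colon U\to[-1,1]$ be a random function which is, with probability $1/3$ each,
\begin{itemize}
\item a uniformly chosen coordinate of $u$,
\item a uniformly chosen component of $\rho_Q$, for a uniformly chosen $Q$,
\item the function $u\mapsto(|\zeta_u(\omega)|-|\tilde\zeta_u(\omega)|)/\varepsilon$, for a uniformly chosen $\omega\in\Omega$.
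\end{itemize}
All these functions belong to one definable family. For the last type, the parameters are $g(\omega)$, $\tilde g(\omega)$ and $\varepsilon$. If $\vartheta$ is independent of $\psi$ and uniform in $[-1,1]$, the set $\{\psi>\vartheta\}$ contains exactly one of $u$ and $u'$ with probability
\[
\tfrac12\,\mathbb E|\psi(u)-\psi(u')|\ge c\,\Delta(u,u'),
\]
where $c>0$ is independent of $M$. We draw $B$ such sets independently. The probability that some pair with $\Delta(\bar u_i,\bar u_j)>1/M$ remains unseparated is at most $H^2\exp(-cB/M)$. Since $H\le C/\eta$, there is a choice of $B\le CM\log M$ sets which separates all these pairs.

To these sets we add, for every $Q$ and every $T$ in its list, the set on which \eqref{eq:approx} holds with $F=F_Q$. Altogether, we have at most $CM^{1+\kappa}$ sets from one definable family. By (D2), they generate a partition with at most $CM^{r(1+\kappa)}$ members.

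We put $i$ and $j$ into the same class if $\bar u_i$ and $\bar u_j$ lie in the same member of this partition and the same $\hat L$ is assigned to both. There are at most $CM^{r+(r+1)\kappa}$ classes. For \eqref{eq:count}, it remains to show that each class has at most $C$ elements.

\emph{Step 4: One class.}
Fix a class. All its indices satisfy
\begin{equation}\label{eq:close}
\Delta(\bar u_i,\bar u_j)\le1/M.
\end{equation}
For each $Q$, a single polynomial map $(\hat h_Q,\hat\rho_Q)$ approximates $F_Q$ in the sense of \eqref{eq:approx} at all $\bar u_i$ of the class. Let $\hat h:=M^{-1}\sum_Q\hat h_Q$, and let $e_0$ be the value of $e$ at one of these points. By \eqref{eq:close}, $|e(\bar u_i)-e_0|\le\eta$ throughout the class. In the variables $w=(y,\lambda,u)$, we consider the polynomial
\[
T(w):=\hat L(y)+\lambda\bigl((1,u)\cdot z-\hat h(u)-e_0\bigr)
\]
at the points $w_i:=(y_i,\lambda_i,\bar u_i)$. Its degree is bounded independently of $M$. Since $h$ is Lipschitz continuous, \eqref{eq:bang} gives
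\[
(1,\bar u_i)\cdot z_i=h(\bar u_i)+O(\eta)=\hat h(\bar u_i)+e_0+O(\eta).
\]
Together with $\nabla L(y_i)=-\lambda_i(1,u_i,0)$ and \eqref{eq:gradient}, we get
\begin{gather*}
T(w_i)=t_i+O(\eta),\qquad\nabla_{(y,\lambda)}T(w_i)=O(\eta),\\
\nabla_uT(w_i)=\frac{\lambda_i}M\sum_Q\hat\rho_Q'(\bar u_i)^\top\beta_{i,Q}+O(\varepsilon).
\end{gather*}
Thus, $\nabla T(w_i)=\nabla R_i(w_i)$ for a polynomial
\[
R_i(w):=\frac{\lambda_i}M\sum_Q\beta_{i,Q}\cdot\bigl(\hat\rho_Q(u)-\hat\rho_Q(\bar u_i)\bigr)+b_i\cdot(w-w_i),
\]
where the $u$-components of $b_i$ are $O(\varepsilon)$ and its other components are $O(\eta)$. For each $j$ in the class, \eqref{eq:close} and the boundedness of $y$ and $\lambda$ imply
\[
|R_i(w_j)|\le C\varepsilon\bigl(\Delta(\bar u_i,\bar u_j)+\tau\bigr)+C\eta\le C\eta.
\]
By Lemma~\ref{lem:critical}, the numbers $T(w_i)$, and hence the levels $t_i$ of the class, lie in $C$ intervals of length $C\eta$. These levels have mutual distances at least $\eta$, so their number is bounded.
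\end{proof}

Combining Theorem~\ref{thm:sard} for the finitely many functions $L_{I,J}$ with Lemmas~\ref{lem:stationary} and~\ref{lem:rough}, we obtain our main result.

\begin{theorem}\label{thm:main}
The singular levels of \eqref{eq:P} satisfy
\[
\dimH\Sigma\le\frac{n-1}{\max\{2,\,1+s/d\}}.
\]
If $n\le3$ or $s>d(n-2)$, then almost every level is regular. If the kernels and the bounds belong to $C^\infty(\bar\Omega)$, then $\dimH\Sigma=0$.
\end{theorem}

By \cite[Section 5]{W}, at a regular level every local minimizer of every Fr\'echet differentiable objective has Lagrange multipliers.

\begin{remark}
Consider a time-dependent linear control system in $\R^n$ with coefficients in $C^s$, a scalar control between two bounds in $C^s$, and smooth inequality constraints on the terminal state. By variation of constants, it has the form \eqref{eq:P} with $d=1$. Hence, almost every level is regular if $s>n-2$. No controllability condition and no bound on the number of switchings is needed.
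\end{remark}

\section{Sharpness of the exponent}

In this section, we take $x_a=0$, $x_b=1$, $m=0$ and $N=1$. As in Whitney's example \cite{Whitney}, we repeat a pattern on nested cubes. We also need exact control of the distribution of the resulting function, which is provided by the next lemma.

For an integer $\mu\ge2$, let $b:=\mu^d$ and $a:=1/(3b)$. For $j=0,\dots,b-1$, let $I_j=[t_j,t_j+a]$ be the middle third of $[j/b,(j+1)/b]$.

\begin{lemma}\label{lem:pattern}
There is $c\in(0,1/3]$, depending only on $d$, such that the following holds for all large $\mu$ and $\ell:=c/\mu$.
\begin{enumerate}
\item[(i)] There are disjoint closed cubes $Q_0,\dots,Q_{b-1}\subset\Omega$ of side $\ell$ and a function $\Gamma\in C^\infty(\bar\Omega)$ which equals $\omega_1$ near $\partial\Omega$, is uniformly distributed on $[0,1]$, and satisfies $\Gamma(\psi_j(\omega))=t_j+a\omega_1$. Here, $\psi_j\colon\bar\Omega\to Q_j$ is the homothety with ratio $\ell$.
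\item[(ii)] There are $\varepsilon>0$, a function $F\in C_c^\infty(0,1)$ with $F=\varepsilon j$ near $I_j$, and a function $\Gamma_0\in C^\infty(\bar\Omega)$ which equals $\omega_1$ near $\partial\Omega$, such that
\[
\int_\Omega(u-\Gamma_0)_+=\int_\Omega(u-\omega_1)_++F(u)\qquad\forall u\in\R.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $d=1$, take $c=1/3$, $Q_j=I_j$ and $\Gamma(\omega)=\omega$. Let $d\ge2$ and $c<1/4$, and write $\omega=(\omega_1,\omega')$. We split the indices $j$ into $\mu^{d-1}$ groups of size $\mu$, numbered by $i\ge1$.

Choose disjoint closed cubes of side $2\ell$ in $(0,1/2)^{d-1}$, one for each group. Let $\beta_i$ be a smooth function with values in $[0,1]$ which is supported in the $i$th cube and equals one on the concentric cube $B_i$ of side $\ell$. Let $\chi_i$ be a smooth function with values in $[0,1]$ which equals one on the intervals $I_j$ of group $i$ and is compactly supported in the union of the corresponding intervals $(j/b,(j+1)/b)$. The integrals of these functions satisfy
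\[
\bar\beta_i\le(2c)^{d-1}\mu^{1-d},\qquad\bar\chi_i\le\mu^{1-d}.
\]
We further choose two nonnegative functions with integral one: a fixed $\beta_0\in C_c^\infty((1/2,1)^{d-1})$, and $\chi_0\in C_c^\infty((0,1)\setminus\bigcup_jI_j)$ with $\chi_0\le2$. Define $X(t,\omega')$ by $X(0,\omega')=0$ and
\[
\partial_tX=1+\Bigl(\frac\ell a-1\Bigr)\sum_{i\ge1}\bigl(\chi_i(t)-\bar\chi_i\chi_0(t)\bigr)\bigl(\beta_i(\omega')-\bar\beta_i\beta_0(\omega')\bigr).
\]
For large $\mu$, we have $\ell/a=3c\mu^{d-1}\ge1$. Since $\sum_{i\ge1}\chi_i\le1$ and $\sum_{i\ge1}\beta_i\le1$, it follows that
\[
\partial_tX\ge1-3c\bigl(2+(2c)^{d-1}\max\beta_0\bigr)>0
\]
if $c$ is small. Both factors in the sum have integral zero. Hence, $X=t$ near the boundary of the cube, and $\int X(t,\omega')\,\mathrm d\omega'=t$.

Thus, $(t,\omega')\mapsto(X(t,\omega'),\omega')$ is a diffeomorphism of $\bar\Omega$. Let $\Gamma$ be the first component of its inverse. The set $\{\Gamma\le t\}$ has measure $t$. For $\omega'\in B_i$, the function $X$ does not depend on $\omega'$, and it has slope $\ell/a$ on each $I_j$ of group $i$. The images $Q_j$ of the sets $I_j\times B_i$ are the required cubes.

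(ii) Choose a function in $C_c^\infty(0,1)$ which equals $j$ near $I_j$ for all $j$, and let $F$ be $\varepsilon$ times this function. We use $X(t,\omega')=t+F'(t)\beta_0(\omega')$, with $\beta_0:=1$ if $d=1$. For small $\varepsilon$, we have $\partial_tX>0$, and we define $\Gamma_0$ by inversion as above. The set $\{\Gamma_0\le t\}$ has measure $t+F'(t)$ for $t\in[0,1]$. Integration in $t$ gives the claim.
\end{proof}

\begin{theorem}\label{thm:sharp}
Let $d\ge1$, $s\ge0$ and $n\ge2$, and let $\sigma$ be as in \eqref{eq:main}. For every $\alpha<\min\{1,(n-1)/\sigma\}$, there are kernels $g_0,\dots,g_r\in C^s$ and a concave quadratic polynomial $\varphi$ such that the singular levels of
\begin{equation}\label{eq:example}
0\le x\le1,\qquad G(x):=\varphi(Ax)\le t
\end{equation}
contain a compact set $\Sigma_0$ with $\dimH\Sigma_0>\alpha$. If $n\ge4$ and $s<d(n-2)$, then $\Sigma_0$ can be chosen to be an interval of positive length.
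\end{theorem}

\begin{proof}
The last hypothesis is equivalent to $r>\sigma$. For $s<d$, the example for $s=d$ can be used, since $\sigma$ is the same. Thus, we assume $s\ge d$, i.e., $\sigma=1+s/d$. We use the objects of Lemma~\ref{lem:pattern}. Constants $C$ may depend on $\mu$, but not on the index $k$ below.

\emph{Step 1: Iteration of the pattern.}
We define $\Gamma_{k+1}:=\Gamma$ outside the cubes $Q_j$, and $\Gamma_{k+1}\circ\psi_j:=t_j+a\Gamma_k$. Each $\Gamma_k$ is smooth and equals $\omega_1$ near $\partial\Omega$, and we extend it by $\omega_1$ to $\R^d$. Then
\[
\Gamma_{k+1}-\omega_1=(\Gamma-\omega_1)+a\sum_j(\Gamma_k-\omega_1)\circ\psi_j^{-1}.
\]
The H\"older norm of a sum with disjoint supports is at most twice the largest norm of the summands. Since $\Lambda:=2a\ell^{-s}\ge2$, we obtain
\begin{equation}\label{eq:norm}
\|\Gamma_k-\omega_1\|_{C^s(\R^d)}\le C\Lambda^k.
\end{equation}
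Let $F_0:=F$ and $F_{k+1}(u):=\sum_jF_k((u-t_j)/a)$. Since $\Gamma$ and $\omega_1$ have the same distribution, induction gives
\begin{equation}\label{eq:distribution}
\int_\Omega(u-\Gamma_k)_+=\int_\Omega(u-\omega_1)_++(a\ell^d)^kF_k(u).
\end{equation}
Moreover, $|F_k|\le C$ and $|F_k'|\le Ca^{-k}$. Let $\mathcal C\subset(0,1)$ be the Cantor set of all points $\sum_{k\ge0}a^kt_{j_k}$ with digits $j_k\in\{0,\dots,b-1\}$. Near such a point, $F_k$ is constant and equals $\varepsilon j_k$.

\emph{Step 2: The kernels.}
Let $W(\omega):=\prod_iw(\omega_i)$, where $w\in C_c^\infty(-1,2)$ is nonnegative and equals one on $[0,1]$. For $u\in[0,1]$, the function $\pi(u):=\int_{\R^d}W\,(u-\omega_1)_+$ is a quadratic polynomial with $\pi''=(\int w)^{d-1}>0$. By \eqref{eq:distribution},
\begin{equation}\label{eq:cutoff}
\int_{\R^d}W\,(u-\Gamma_k)_+=\pi(u)+(a\ell^d)^kF_k(u)\qquad\forall u\in[0,1].
\end{equation}
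Put $\delta_k:=2^{-k}/(6r)$. Choose disjoint open cubes $\Omega_{i,k}\subset\Omega$ of side $3\delta_k$, for $1\le i\le r$ and $k\ge0$, and homotheties $\vartheta_{i,k}$ from $\Omega_{i,k}$ onto $(-1,2)^d$. Set
\[
q:=\frac14\Bigl(\frac\ell2\Bigr)^{d+s},\qquad m_{i,k}:=b^{i-1}\delta_k^{-d}\Bigl(\frac q{a\ell^d}\Bigr)^k.
\]
On $\Omega_{i,k}$, we define
\[
g_i:=m_{i,k}\,W\circ\vartheta_{i,k},\qquad g_0:=-m_{i,k}\,(W\Gamma_k)\circ\vartheta_{i,k}.
\]
All remaining values of the kernels are zero. By \eqref{eq:norm}, these pieces have $C^s$ norm at most
\[
C\Bigl(\frac{2^{d+s}\Lambda q}{a\ell^d}\Bigr)^k=C\,2^{-k}.
\]
Hence, $g\in C^s$. We also see that $q/a\le q/(a\ell^d)\le1/2$.

Let $\zeta_u:=g_0+u\cdot g^*$. For $u\in[0,1]^r$, \eqref{eq:cutoff} yields
\[
h(u):=\int_\Omega(\zeta_u)_+=\Pi(u)+\sum_{i=1}^rb^{i-1}\sum_{k\ge0}q^kF_k(u_i),
\]
where $\Pi$ is a strongly convex quadratic polynomial on $\R^r$. The series converges in $C^1$. If $u\in\mathcal C^r$ and $u_i$ has the digits $j_{i,k}$, then
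\begin{equation}\label{eq:values}
\nabla h(u)=\nabla\Pi(u),\qquad h(u)-\Pi(u)=\varepsilon\sum_{k\ge0}q^k\sum_{i=1}^rb^{i-1}j_{i,k}.
\end{equation}
This addition of Cantor sets in separate variables is the device of \cite{Grinberg}.

\emph{Step 3: The singular levels.}
Let $\Pi^\sharp$ be the convex conjugate of $\Pi$, and define the concave quadratic polynomial
\[
\varphi(z):=-z_0-\Pi^\sharp(z^*).
\]
For $u\in\mathcal C^r$, let $x_u$ be the characteristic function of $\{\zeta_u>0\}$ and $z:=Ax_u$. Then $z_0+u\cdot z^*=h(u)$, and $z^*$ is a subgradient of $h$ at $u$. By \eqref{eq:values}, $z^*=\nabla\Pi(u)$. Hence, $\nabla\Pi^\sharp(z^*)=u$ and $\Pi^\sharp(z^*)=u\cdot z^*-\Pi(u)$. This gives $G(x_u)=\Pi(u)-h(u)$ and
\begin{equation}\label{eq:nodescent}
G'(x_u)(x-x_u)=\int_\Omega\zeta_u\,(x_u-x)\ge0\qquad\forall x\in K.
\end{equation}
Thus, the level $G(x_u)$ is singular. By \eqref{eq:values}, these levels form the set
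\[
\Sigma_0=\Bigl\{-\varepsilon\sum_{k\ge0}q^k\iota_k\ :\ \iota_k\in\{0,\dots,b^r-1\}\Bigr\}.
\]
If $qb^r\ge1$, this is an interval. Otherwise, it is a self-similar set with $b^r$ disjoint pieces of ratio $q$, and its dimension is $r\log b/\log(1/q)$. Finally, $q=c'b^{-\sigma}$ with $c'$ depending only on $d$ and $s$. Both assertions follow by choosing $\mu$ large.
\end{proof}

By the necessity part of Theorem~\ref{thm:W}, multipliers do fail to exist at these levels. Hence, the exceptional set cannot be removed by using a weaker constraint qualification.

\begin{corollary}
For each $t\in\Sigma_0$, there is a convex, continuously Fr\'echet differentiable function $f\colon L^p(\Omega)\to\R$ which has a global minimizer on the set \eqref{eq:example} at which no Lagrange multipliers exist.
\end{corollary}

\begin{proof}
Let $\bar x=x_u$ with $G(\bar x)=t$. Since $\zeta_u\ne0$, the inequality in \eqref{eq:nodescent} is strict if $0<x<1$ a.e. Thus, the linear constraint $G'(\bar x)(x-\bar x)\le0$ has no Slater point. By Theorem~\ref{thm:W}, the cone $\mathcal M:=\NN_K(\bar x)+[0,\infty)\,G'(\bar x)$ is not closed. We pick $\xi\in\overline{\mathcal M}\setminus\mathcal M$.

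Every $\xi'\in\mathcal M$ satisfies $\langle\xi',x-\bar x\rangle\le o(\|x-\bar x\|)$ for feasible $x\to\bar x$, and this property passes to norm limits. Hence, there is a continuous, nondecreasing function $\theta$ with $\theta(0)=0$ and
\[
\langle\xi,x-\bar x\rangle\le\theta(\|x-\bar x\|)\,\|x-\bar x\|
\]
for all feasible $x$. The function
\[
f(x):=\int_0^{2\|x-\bar x\|}\theta(\tau)\,\mathrm d\tau-\langle\xi,x-\bar x\rangle
\]
is convex, and it is continuously differentiable because $1<p<\infty$. It is nonnegative on the feasible set and vanishes at $\bar x$. Since $-f'(\bar x)=\xi\notin\mathcal M$, there are no multipliers.
\end{proof}

\section{A counterexample with infinitely many kernels}

The threshold $d(n-2)$ grows with the number of kernels. The following analogue of Kupka's example \cite{Kupka} shows that $C^\infty$ data do not suffice if this number is infinite.

Let $\Omega=(0,1)$, $x_a=0$ and $x_b=1$. For $k\ge1$, let $g_k\ge0$ be a rescaled copy of a fixed smooth bump function, with integral one and support in $J_k:=(1/(k+1),1/k)$. We consider
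\[
G(x):=-\sum_{k\ge1}2^{-k}\Bigl(\int_\Omega g_kx-\frac13\Bigr)^2.
\]
The derivatives of $g_k$ of any fixed order grow polynomially in $k$. Therefore, the linear part of $G$ has a kernel in $C^\infty([0,1])$, and its quadratic part has a kernel in $C^\infty([0,1]^2)$.

For a set $S$ of positive integers, let $x_S$ be the characteristic function of $\bigcup_{k\in S}J_k$. The gradient $G'(x_S)$ is nonpositive where $x_S=1$ and nonnegative where $x_S=0$. Thus, $G'(x_S)(x-x_S)\ge0$ for all $x\in K$, and the level
\[
G(x_S)=-\frac19-\frac13\sum_{k\in S}2^{-k}
\]
is singular. These levels fill the interval $[-4/9,-1/9]$.

\end{document}
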